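# Inferring the Maximum Degree of Stimulus-Locked Networks Without Smoothness: Two, Three and Four Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

When several subjects watch the same movie, their recordings share a stimulus-induced signal whose conditional independence graph changes over time. Existing tests for hubs in this graph assume that it changes slowly. Without that assumption, a region that contacts many partners in turn can pass for one that contacts them all at once. We propose a test that controls the type I error in finite samples when the signal and noise covariances change arbitrarily at every scan, subject only to bounds on their eigenvalues. We then study the number of scans that any such test needs to detect a hub with edges of strength $\theta$ among $d$ regions. With two subjects, at least $e^{c/\theta}$ scans are required. With three, $\theta^{-4}+d^{3/2}\theta^{-2}$ scans suffice up to a constant, and this is optimal if $\theta\le d^{-1/4}$ or if the hypothesis concerns at most half of the regions. With four or more, the optimal order is $\theta^{-4}+d\theta^{-2}$, which cannot be improved even by observing the signal without noise.

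## 1 Introduction

Natural viewing experiments separate stimulus-driven activity from spontaneous activity by comparing brains. Tan, Lu, Zhang and Liu (2019) turned this idea into a time-varying Gaussian graphical model. They smooth the covariance between two subjects, or between two group averages, and test whether the maximum degree of the graph ever exceeds $k$. They also propose an estimator for more subjects and leave its analysis open.

A rejection of their null hypothesis asserts that $k+1$ edges are present *at the same time*. The distinction between simultaneous and successive partners is familiar from protein networks (Han et al., 2004). A smoothed covariance can draw it only if the network is nearly constant within the smoothing window, and this is a substantive assumption. In the Sherlock analysis of Tan et al., a full window spans about 14 minutes of a 23-minute recording that contains 26 scenes.

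In the existing literature, Neykov, Lu and Liu (2019) and Lu, Neykov and Liu (2017) give tests and lower bounds for the structure of a static graph. For bounded degree, the required sample size is of order $\theta^{-2}\log d$. Lu, Kolar and Liu (2018) test edges of a graph whose parameters are twice differentiable in time. Ma, Lu and Liu (2017) study a static inter-subject model with dense nuisance graphs. All of these works pool observations that are assumed to have equal or nearly equal covariances.

In this paper, we ask whether a hub can be certified with no assumption on how fast the brain changes. We show that it can, at a cost that depends sharply on the number of subjects:

| Subjects | Scans needed |
|---|---|
| $2$ | at least $e^{c/\theta}$ |
| $3$ | $\theta^{-4}+d^{3/2}\theta^{-2}$ |
| $4$ or more, or no noise | $\theta^{-4}+d\theta^{-2}$ |

Theorem 3 gives the precise statement, including the range in which the middle row is sharp. To our knowledge, neither a valid test in this setting nor this dependence on the number of subjects has appeared before.

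Our test builds on three earlier ideas. Selecting a candidate subgraph on one part of the sample and verifying it on another is the alternative witness test of Neykov et al. (2019). Estimating the loss of a pilot estimator to obtain an honest confidence set, with a radius of order $n^{-1/4}$, goes back to Li (1989). Finally, a varying covariance creates excess kurtosis. Laumann et al. (2017) use this as a diagnostic for fMRI, and Kotekal and Kundu (2023) obtain the rate $n^{-1/4}$ for detecting an arbitrary scalar variance profile in Gaussian noise. The new difficulties are to control entries of an inverse covariance matrix in growing dimension, and to separate fluctuations of the signal from those of the noise.

## 2 Stimulus-Locked Networks with Unrestricted Dynamics

### 2.1 A Statistical Model

For scans $i\in[n]$ and subjects $a\in[N]$, we observe

$$X_i^a=S_i+E_i^a,\qquad S_i\sim N_d(0,\Sigma_i),\qquad E_i^a\sim N_d(0,L_i^a),$$

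where all the $S_i$ and $E_i^a$ are independent. This is the model of Tan et al. conditional on the scan times. We impose one condition.

**Assumption 1.** For a known $\rho>1$, we have $\rho^{-1}I\preceq\Sigma_i\preceq\rho I$ and $0\preceq L_i^a\preceq\rho I$ for all $i$ and $a$.

Let $\Theta_i=\Sigma_i^{-1}$. Fix a set $\mathcal A\subseteq[d]$ of at least $k+2$ regions, and let $G_i$ be the graph on $\mathcal A$ that joins $j\ne l$ when $\Theta_{i,jl}\neq0$. Edges thus always describe dependence given all other regions. We test

$$H_0:\ \text{every } G_i \text{ has maximum degree at most } k.$$

The hypothesis of Tan et al. is the case $\mathcal A=[d]$. A smaller $\mathcal A$ singles out a subsystem such as the default mode network. As in their paper, the signal strength is

$$\mathrm{Sig}(\Theta)=\max_F\min_{e\in F}|\Theta_e|,$$

where $F$ ranges over the stars in $\mathcal A$ with $k+1$ edges.

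### 2.2 Inter-Subject Fourth-Order Statistics

Fix a symmetric matrix $\tilde\Sigma$ and put $\Delta_i=\Sigma_i-\tilde\Sigma$. For symmetric $A$ and $B$, define

$$\kappa_i(A,B)=\operatorname{tr}(A\Delta_i)\operatorname{tr}(B\Delta_i)+2\operatorname{tr}(A\Delta_iB\Delta_i).$$

This quadratic function of $\Delta_i$ can be estimated from scan $i$ alone. Suppressing the index $i$, let

$$q_{ab}(A)=(X^a)^TAX^b-\operatorname{tr}(A\tilde\Sigma),$$

$$W_{ab,ce}=q_{ab}(A)q_{ce}(B)-(X^a+X^b)^TA\tilde\Sigma B(X^c+X^e)+2\operatorname{tr}(A\tilde\Sigma B\tilde\Sigma).$$

We set

$$\hat\kappa_i(A,B)=\begin{cases}W_{12,13}-\tfrac12W_{11,12}+\tfrac12W_{11,23},&N=3,\\ W_{12,34},&N\ge4,\end{cases}\qquad d_N=\begin{cases}d^{3/2},&N=3,\\ d,&N\geq4.\end{cases}$$

Both estimators are unbiased for all values of the noise covariances.

### 2.3 Inference on Maximum Degree

Let $\alpha\in(0,1/2)$ and $K=K_0\log^2(1/\alpha)$, where $K_0$ is a sufficiently large constant depending only on $k$ and $\rho$. Take three disjoint sets $I_1,I_2,I_3$ of $m=2\lfloor n/6\rfloor$ scans each. Divide $I_3$ into pairs and write $i'$ for the partner of $i$. We write $\operatorname{av}$ for the average over $i\in I_3$.

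**Algorithm 1** (Certifying a hub, for $N\geq3$ and $n\ge6$).

1. Let $\hat\Sigma$ and $\tilde\Sigma$ be the symmetrized averages of $X_i^1(X_i^2)^T$ over $I_1$ and $I_2$, respectively. Stop without rejecting unless both have spectrum in $[1/(2\rho),2\rho]$.
2. Let $\hat\Theta=\hat\Sigma^{-1}$, and let $\hat F$ be a star attaining $\mathrm{Sig}(\hat\Theta)$. Let $\Psi$ consist of the $k+2$ columns of $\hat\Theta$ indexed by the vertices of $\hat F$, and put $P=\Psi\Psi^T$.
3. With $\hat\Delta_i=X_i^1(X_i^2)^T-\tilde\Sigma$, compute
$$\hat V_1=\operatorname{av}\hat\kappa_i(P,P),\quad \hat V_2=\operatorname{av}\hat\kappa_i(P,I),\quad \hat V_3=\operatorname{av}\{\hat\kappa_i(I,I)-2\langle\hat\Delta_i,\hat\Delta_{i'}\rangle\}.$$
4. Compute
$$U_1=(\hat V_1)_++\frac K{\sqrt m},\quad U_3=2(\hat V_3)_++\frac{2Kd_N}{\sqrt m}+\frac{K^2d}m,\quad U_2=(\hat V_2)_++K\frac{\sqrt d+\sqrt{U_3}}{\sqrt m}.$$
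5. With $\Xi=\tilde\Sigma-\hat\Sigma$, set
$$\hat R=\sqrt{U_1}+\rho\big(U_2+\sqrt{U_1U_3}\big)+\|\Psi^T\Xi\Psi\|_F+2\rho\|\Xi\Psi\|_F^2.$$

**Output:** Reject $H_0$ if $\hat R<\mathrm{Sig}(\hat\Theta)$.

The algorithm runs in polynomial time and uses neither a bandwidth nor a sparsity penalty.

## 3 Theoretical Results

Assumption 1 is in force throughout.

### 3.1 Theoretical Results on the Proposed Test

The first theorem shows that $\hat R$ bounds the average distance from the estimate to the precision matrices of the individual scans.

**Theorem 1.** *Let $N\ge3$. With probability at least $1-\alpha$, either Algorithm 1 stops at Step 1 or*

$$\operatorname{av}\ \max_{e\in\hat F}|\Theta_{i,e}-\hat\Theta_e|\le\hat R.\tag{1}$$

*In particular, its type I error is at most $\alpha$.*

By Markov's inequality, (1) also certifies that all edges of $\hat F$ are present together in at least a fraction $1-\hat R/\mathrm{Sig}(\hat\Theta)$ of the scans in $I_3$. We next give the power.

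**Theorem 2.** *Let $N\geq3$. There is a constant $C=C(k,\rho)$ such that Algorithm 1 rejects with probability at least $1-\alpha$ whenever*

$$\max_i\|\Sigma_i-\Sigma_1\|_2\le d^{-1/2}n^{-1/4}\quad\text{and}\quad \mathrm{Sig}(\Theta_1)\ge C\log^4(1/\alpha)\Big(n^{-1/4}+\sqrt{d_N/n}\Big).$$

Stability of the signal is needed only for power, and the noise covariances need not be stable at all. Appendix A treats hubs that are present only during an unknown interval.

### 3.2 Theoretical Results on the Number of Subjects

Let $H_1(\theta)$ be the alternative that $\Sigma_1=\dots=\Sigma_n$ and $\mathrm{Sig}(\Theta_1)\geq\theta$, with arbitrary noise covariances. Let $n_N^*$ be the smallest $n$ for which some test based on $N$ subjects has error probability at most $\alpha$ throughout $H_0$ and $H_1(\theta)$. The following is our main result.

**Theorem 3.** *Fix $k\ge5$, $\rho>1$ and $\alpha\in(0,1/2)$. There is $\theta_0>0$ such that the following hold for all $d$, all $\mathcal A$ and all $0<\theta\le\theta_0$. All constants depend only on $k,\rho,\alpha$.*

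*(i) With two subjects, $e^{c/\theta}\le n_2^*\le e^{Cd/\theta^2}$.*

*(ii) With three subjects,*
$$n_3^*\asymp\theta^{-4}+d^{3/2}\theta^{-2}$$
*if $\theta\le d^{-1/4}$ or $|\mathcal A|\le d/2$. In the remaining case, $cd\theta^{-4}\le n_3^*\le Cd^{3/2}\theta^{-2}$.*

*(iii) For every $N\geq4$,*
$$n_N^*\asymp\theta^{-4}+d\theta^{-2}.$$
*The lower bound holds even if $S_1,\dots,S_n$ are observed directly.*

Each term corresponds to a way of imitating a hub. The term $\theta^{-4}$ comes from two edges that alternate. The term $d\theta^{-2}$ comes from a common neighbor that moves at every scan and so behaves like a latent variable. Randomly placed common neighbors also drive the static lower bound of Ren et al. (2015). Here their movement makes the cost linear in $d$, although every graph in the construction has bounded degree.

The other two costs arise because fluctuating noise can conceal a fluctuating signal. With two subjects, it conceals alternating edges up to an exponentially small error. With three, it conceals a fluctuation in the total signal power, which in turn masks the moving neighbor. The alternative is static in all of these constructions, so the lower bounds also apply to any larger class of alternatives.

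## 4 Discussion

The number of independent recordings determines how much can be verified about the dynamics of a shared network. When many subjects are available, our results suggest averaging them into four groups rather than two. Group averages satisfy Assumption 1, so four groups already attain the order in Theorem 3(iii). None of this contradicts the results of Tan et al., whose null hypothesis includes smoothness.

Two gaps remain in Theorem 3. We have not determined the exact order of $\log n_2^*$, or that of $n_3^*$ when both $|\mathcal A|>d/2$ and $\theta>d^{-1/4}$. The test relies on Gaussianity, on independence across scans, and on a known bound $\rho$. Its constants are conservative, and we have not calibrated it on data.

## Appendix A: Other Graph Structures and Unknown Times

The proofs of Theorems 1 and 2 use two facts about stars. They have a bounded number of vertices, and no graph allowed by $H_0$ contains one. Both theorems therefore hold for any monotone graph property. One lets $F$ range over the edge sets on at most $r$ vertices that have the property, and the constants then depend on $r$.

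If the time of the hub is unknown, run Algorithm 1 at level $\alpha/n^2$ on every interval of at least six scans. A union bound gives the following.

**Corollary 1.** *The resulting test has level $\alpha$. It has power at least $1-\alpha$ if some interval satisfies the conditions of Theorem 2, with its length in place of $n$ and $\alpha/n^2$ in place of $\alpha$.*

## Appendix B: Preliminaries

Constants $c,C$ may change from line to line. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $Y$ of degree $r$ in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)^{r/2}\|Y\|_{L^2}$ for $p\ge2$. For $r\le4$ and $\beta\le1/2$, this gives

$$\mathbb P\{|Y-\mathbb EY|>C\log^2(1/\beta)\operatorname{sd}(Y)\}\le\beta.\tag{2}$$

Let $\phi_\Omega$ be the density of $N(0,\Omega)$. For a power series $f(t)=\sum_\gamma c_\gamma t^\gamma$, let $f_{[j]}$ be its homogeneous part of degree $j$, and put $\|f\|^2=\sum_\gamma\gamma!\,c_\gamma^2$. We use three standard facts about this Fock norm and the Hermite expansion.

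**(F1)** If $f$ is homogeneous of degree $j$, then $\|f\|/\sqrt{j!}$ is the smallest Euclidean norm of a tensor representing $f$. This quantity is submultiplicative and rotation invariant. In particular, $\|(t^TAt)^j/j!\|\le(2\|A\|_F)^j$.

**(F2)** For symmetric $\Gamma,\Gamma'$ of operator norm less than one,
$$\langle e^{t^T\Gamma t/2},e^{t^T\Gamma't/2}\rangle=\int\phi_{I+\Gamma}\phi_{I+\Gamma'}/\phi_I=\det(I-\Gamma\Gamma')^{-1/2}.$$

**(F3)** We have $\int\{f(\partial)\phi_I\}^2/\phi_I=\|f\|^2$. By whitening, if $\Omega\succeq I/4$, then
$$\Big(\int\{f(\partial)\phi_\Omega\}^2/\phi_\Omega\Big)^{1/2}\le\sum_j2^j\|f_{[j]}\|.$$
If also $\|\Gamma\|_2<1/4$, then $\phi_{\Omega+\Gamma}=e^{\partial^T\Gamma\partial/2}\phi_\Omega$.

Accordingly, we call $\mathbb Ee^{t^T\Gamma t/2}$ the *symbol* of the mixture $\mathbb E\phi_{\Omega+\Gamma}$ relative to $\Omega$.

We write $f=\mathbf O(\eta)$ if, for each fixed $R$, we have $\sum_jR^j\|f_{[j]}\|\le C_R\eta$ for all sufficiently small $\theta$. The constant and the threshold must not depend on the dimension. By (F1), $\|f_{[i]}g_{[j]}\|\le2^{(i+j)/2}\|f_{[i]}\|\|g_{[j]}\|$. Hence $\mathbf O(\eta)\mathbf O(\eta')=\mathbf O(\eta\eta')$.

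The Hellinger distance is defined by $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The integrand is bounded by both $|p-q|$ and $(p-q)^2/q$.

## Appendix C: Proof of Results in Section 3.1

Condition on the scans in $I_1\cup I_2$, and suppose that Step 1 does not stop. Define $\tau^2=\operatorname{av}(\operatorname{tr}\Delta_i)^2$ and

$$\begin{aligned}
V_1&=\operatorname{av}\{(\operatorname{tr}P\Delta_i)^2+2\|\Psi^T\Delta_i\Psi\|_F^2\},\\
V_2&=\operatorname{av}\{\operatorname{tr}(P\Delta_i)\operatorname{tr}\Delta_i+2\|\Delta_i\Psi\|_F^2\},\\
V_3&=\tau^2+\operatorname{av}\|\Sigma_i-\Sigma_{i'}\|_F^2.
\end{aligned}$$

**Lemma 1.** *With conditional probability at least $1-\alpha/2$,*

$$|\hat V_1-V_1|\le\frac K{\sqrt m},\qquad|\hat V_2-V_2|\le K\frac{\sqrt d+\tau}{\sqrt m},\qquad|\hat V_3-V_3|\le K\frac{d_N+\sqrt d\,\tau}{\sqrt m}.$$

The proof is deferred to Section E.1.

### C.1 Proof of Theorem 1

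Work on the event of Lemma 1. Then $V_1\le U_1$. Moreover,

$$\tau^2\le V_3\le\hat V_3+\frac{Kd_N}{\sqrt m}+\frac{\tau^2}2+\frac{K^2d}{2m},$$

so $\tau^2\le U_3$, and hence $V_2\le U_2$. The Cauchy–Schwarz inequality gives

$$\operatorname{av}\|\Psi^T\Delta_i\Psi\|_F\le\sqrt{U_1},\qquad2\operatorname{av}\|\Delta_i\Psi\|_F^2\le U_2+\sqrt{U_1U_3}.\tag{3}$$

Since $\Sigma_i-\hat\Sigma=\Delta_i+\Xi$, we have the exact identity

$$\Theta_i-\hat\Theta=-\hat\Theta(\Delta_i+\Xi)\hat\Theta+\hat\Theta(\Delta_i+\Xi)\Theta_i(\Delta_i+\Xi)\hat\Theta.$$

Thus, for every $e\in\hat F$,

$$|\Theta_{i,e}-\hat\Theta_e|\le\|\Psi^T\Delta_i\Psi\|_F+\|\Psi^T\Xi\Psi\|_F+2\rho\|\Delta_i\Psi\|_F^2+2\rho\|\Xi\Psi\|_F^2.$$

Averaging and applying (3) proves (1). Under $H_0$, every scan lacks an edge of $\hat F$. The left side of (1) is then at least $\mathrm{Sig}(\hat\Theta)$, so the test does not reject. ∎

### C.2 Proof of Theorem 2

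Put $r=m^{-1/4}+\sqrt{d_N/m}$. Since $\mathrm{Sig}(\Theta_1)\le\rho$, a large constant in the signal condition forces $K^2r$ to be small. In particular, $d\le m$.

Bernstein's inequality and a net of the sphere (Vershynin, 2018, Section 4.6) bound the operator norms of $\hat\Sigma-\mathbb E\hat\Sigma$ and $\tilde\Sigma-\mathbb E\tilde\Sigma$ by $K\sqrt{d/m}$, with probability at least $1-\alpha/4$. On this event Step 1 does not stop, and

$$\|\hat\Theta-\Theta_1\|_2+\|\Xi\|_2\le CKr,\qquad\|\Delta_i\|_2^2\le CK^2\sqrt{d/m}.$$

The matrix $\Psi$ is independent of $\tilde\Sigma$. Given $\Psi$ with $\|\Psi\|_2\le2\rho$, the entries of $\Psi^T\tilde\Sigma\Psi$ have standard deviation at most $C/\sqrt m$. That of $\operatorname{tr}\tilde\Sigma$ is at most $C\sqrt{d/m}$. Also $\|\Sigma_i-\mathbb E\tilde\Sigma\|_2\le2d^{-1/2}m^{-1/4}$. By (2), outside a further event of probability $\alpha/4$, we have for all $i$

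$$\|\Psi^T\Delta_i\Psi\|_F\le CKm^{-1/4},\qquad|\operatorname{tr}\Delta_i|\le CK\sqrt d\,m^{-1/4}.$$

Finally, $\|\Sigma_i-\Sigma_{i'}\|_F^2\le4m^{-1/2}$. Substituting into $V_1,V_2,V_3$ and applying Lemma 1 gives

$$U_1\le CK^2m^{-1/2},\qquad U_3\le CK^2d_Nm^{-1/2},\qquad U_2\le CK^2\sqrt{d_N/m}.$$

With probability at least $1-\alpha$, therefore, $\hat R\le CK^2r$ and $\mathrm{Sig}(\hat\Theta)\geq\mathrm{Sig}(\Theta_1)-CKr$. The test then rejects. ∎

## Appendix D: Proof of Theorem 3

The upper bounds in (ii) and (iii) follow from Theorems 1 and 2.

For the lower bounds, we draw the parameters of the scans independently from a prior. Under $H_1(\theta)$, only the noise covariances are random. If the two resulting laws of one scan are at Hellinger distance at most $\eta$, then the laws of $n$ scans are at total variation distance at most $\sqrt n\,\eta$. Hence

$$n_N^*\geq(1-2\alpha)^2\eta^{-2}.\tag{4}$$

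To *attach a leaf* to node 1, we add a coordinate whose signal is $\theta$ times the signal at node 1 plus an independent $N(0,1)$ variable. Its noise is $\theta$ times the noise at node 1. This adds one edge of strength $\theta$ and changes no other off-diagonal entry of the precision matrix. It is the same randomization of the data under both hypotheses, so it does not increase their distance.

The hub and its $k+1$ neighbors are always placed in $\mathcal A$. Unused coordinates carry independent $N(0,1)$ signals, and unspecified noise is zero. All signal covariances below tend to $I$ in operator norm as $\theta\to0$, uniformly in $d$. All noise covariances eventually lie between $0$ and $I$. Thus Assumption 1 holds for small $\theta_0$.

### D.1 Alternating Edges

On three nodes, let $T_{jl}=e_je_l^T+e_le_j^T$ and

$$\Sigma=I+\theta(T_{12}+T_{13}),\qquad\Delta=\theta(T_{12}-T_{13}).\tag{5}$$

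The null prior selects $\Sigma\pm\Delta$ with equal probabilities. Each choice gives a graph with one edge. The alternative is $\Sigma$, whose inverse has $(1,2)$ and $(1,3)$ entries equal to $-\theta/(1-2\theta^2)$. Attaching $k-1$ leaves places these models in $H_0$ and $H_1(\theta)$.

Let $\Gamma=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. By (F2), the chi-square divergence for one scan is

$$\tfrac12\det(I-\Gamma^2)^{-1/2}+\tfrac12\det(I+\Gamma^2)^{-1/2}-1=O(\theta^4),$$

because the terms of order $\theta^2$ cancel. Thus $n_N^*\geq c\theta^{-4}$ for every $N$, with no noise. This gives the lower bounds in (ii) and (iii) when $d<2k+4$. In the next two sections we assume $d\geq2k+4$.

### D.2 A Moving Common Neighbor

Put $D=2\lfloor d/4\rfloor$ and $\vartheta=4\theta$. Draw the following parameters independently:

- $\xi$ takes the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$, so that $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=3$;
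- $\omega$ is uniform on $\{\pm e_1,\dots,\pm e_D\}$;
- $\Pi$ is the symmetric adjacency matrix of a uniform perfect matching of $[D]$, with independent uniform signs on its edges.

Let $\lambda\geq0$ be small and $0\le\delta\le\vartheta/\sqrt3$. From independent standard normal vectors $Z_0\in\mathbb R^D$ and $\varepsilon\in\mathbb R^4$, form the null signal $(Y,Z)$ by

$$\begin{gathered}
Z'=(1-\lambda\xi/\sqrt D)^{1/2}Z_0,\qquad Z=(I+\lambda\Pi)^{1/2}Z',\\
Y=\tfrac12(\vartheta+\delta\xi)^{1/2}(\omega^TZ_0)\mathbf 1+(1-\vartheta)^{1/2}\varepsilon .
\end{gathered}\tag{6}$$

Given the parameters, the graph of $Z$ is contained in the matching. The four coordinates of $Y$ are independent given $Z$ and depend only on one matched pair. So each coordinate of $Y$ has degree at most 2, and each coordinate of $Z$ has degree at most 5. After we attach $k-2$ leaves to $Y_1$, the model lies in $H_0$.

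Under the alternative, let $Z\sim N(0,I)$ be independent of

$$Y\sim N\big(0,(1-\vartheta)I+\vartheta\mathbf 1\mathbf 1^T/4\big).$$

The precision matrix of $Y$ is $(I-\vartheta\mathbf 1\mathbf 1^T/4)/(1-\vartheta)$. Including the leaves, $Y_1$ has $k+1$ edges of strength at least $\theta$.

Let $u=\mathbf 1^TY/2$. Under both hypotheses, the part of $Y$ orthogonal to $\mathbf 1$ has the same law and is independent of everything else. Under the alternative, $u\sim N(0,1)$.

For $s\in\mathbb R$, $t\in\mathbb R^D$ and $b\geq0$, the expansion

$$\mathbb E_\omega e^{\sqrt b\,s\,\omega^Tt}=\sum_{l\geq0}\frac{b^ls^{2l}\,\mathbb E(\omega^Tt)^{2l}}{(2l)!}\tag{7}$$

has orthogonal terms of norm $b^l\mu_l$. Here $\mu_l^2=\mathbb E\langle\omega,\omega'\rangle^{2l}$ for an independent copy $\omega'$, so $\mu_l^2=1/D$ for $l\ge1$.

Take $\lambda=\delta=0$. The symbol of $(u,Z)$ relative to $I$ is then (7) with $b=\vartheta$. By (F3), the chi-square divergence is $\sum_{l\ge1}\vartheta^{2l}/D\le C\theta^2/d$. Together with (4) and Section D.1, this proves (iii).

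### D.3 Three Subjects

If $\vartheta<12D^{-3/4}$, then $d^{3/2}\theta^{-2}\le C\theta^{-4}$, and Section D.1 suffices. Otherwise we may use (6) with

$$\lambda=\vartheta^{1/2}D^{-1/8},\qquad\delta=2\vartheta^{1/2}D^{-3/8}.$$

We use two versions of the construction. The *sparse version* is the one above, and for it we put $\iota=1$. The *rotated version*, for which $\iota=0$, is available when $|\mathcal A|\le d/2$. It places $Z$ outside $\mathcal A$, takes $\omega$ uniform on the unit sphere, and conjugates $\Pi$ by an independent Haar orthogonal matrix. The only null edges inside $\mathcal A$ are then those to the leaves, so $H_0$ still holds.

Let

$$\eta=\vartheta D^{-3/4}+\iota\,\vartheta^2D^{-1/2}.$$

In the rotated version $\mu_l\le\mu_2\le\sqrt3/D$ for $l\geq2$. In both versions, therefore,

$$\delta^2+\lambda^6+\lambda^2D^{-1/2}+\iota\lambda^4+\vartheta^2\mu_2\le C\eta.\tag{8}$$

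We now add noise to $Z$. Draw noise levels $\nu\in[1/4,3/4]^3$, independently of the other parameters, from a fixed $C^1$ density $\pi$ that vanishes on the boundary and has finite Fisher information. A product of squared cosines will do. Give subject $a$ the noise covariance

$$\nu_aI-3\lambda\Pi\ \text{ under }H_0,\qquad\nu_aI+\sqrt6\,\lambda\Pi\ \text{ under }H_1(\theta).$$

**Lemma 2.** *Under the null prior, the law of $(u,Z')$ is within Hellinger distance $C\eta$ of the product of $N(0,1)$ and the law of $Z'$.*

**Lemma 3.** *The joint laws of the three noisy copies of $Z$ under the two priors are within Hellinger distance $C\eta$.*

The proofs are deferred to Sections E.2 and E.3.

The null data are obtained from $(u,Z')$ by a randomization that involves neither $\xi$ nor $\omega$. By Lemma 2, we may replace $u$ by an independent $N(0,1)$ variable at a cost of $C\eta$. After this replacement, $Y$ has its alternative law and is independent of the noisy copies of $Z$. Lemma 3 bounds the remaining distance by $C\eta$.

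By (4), the rotated version gives $n_3^*\geq cd^{3/2}\theta^{-2}$, and the sparse version gives

$$n_3^*\geq c\min\{d^{3/2}\theta^{-2},\,d\theta^{-4}\}.$$

The first term is the minimum when $\theta\le d^{-1/4}$. Together with Section D.1, this proves (ii).

### D.4 Two Subjects

**Lower bound.** We return to (5). For $x=(x_{jl}^a)\in[-1,1]^{12}$, where $a\in\{1,2\}$ and $1\le j\le l\le3$, put

$$L^a(x)=\tfrac12I+\tfrac1{20}\sum_{j\le l}x^a_{jl}T_{jl}.$$

The eigenvalues of $L^a(x)$ lie in $[0.3,0.7]$. Let $\phi_x$ be the density of $(X^1,X^2)$ with signal covariance $\Sigma$ and noise covariances $L^a(x)$.

Let $J=\lfloor1/(640\theta)\rfloor$. Let $\pi$ be the product of twelve copies of the density $\pi_0(z)=c_J(1-z^2)^{2J}$ on $[-1,1]$, where $c_J\le CJ$. Under the null prior, draw $x\sim\pi$ and a uniform sign. Use signal covariance $\Sigma\pm\Delta$ and noise covariances $L^a(x)\mp\Delta$. Only the covariance between the subjects differs from that of $\phi_x$. Given $x$, the symbol is therefore $\cosh(s^T\Delta t)$, where $s,t\in\mathbb R^3$ correspond to the two subjects.

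The symbols $s_js_l$ and $t_jt_l$ act on $\phi_x$ as $20\,\partial/\partial x^1_{jl}$ and $20\,\partial/\partial x^2_{jl}$. Hence

$$(s^T\Delta t)^2=\sum\Delta_{jj'}\Delta_{ll'}(s_js_l)(t_{j'}t_{l'})$$

acts as a homogeneous second-order operator $\mathcal D$ in $x$. Its coefficients are constant, and their absolute values sum to at most $(80\theta)^2$.

By (F1) and (F3), the term $(s^T\Delta t)^r/r!$ contributes at most $(16\theta)^r$ in $L^1$. We discard the terms with $r>J$ and integrate the others by parts. No boundary terms appear, since $\pi_0$ vanishes to order $2J$ at $\pm1$. The null density $p$ thus satisfies

$$\Big\|p-\int\phi_x\,\pi_1(x)\,dx\Big\|_{L^1}\le2^{-J},\qquad\pi_1=\sum_{2r\le J}\frac{\mathcal D^r\pi}{(2r)!},\qquad\int\pi_1=1.$$

It remains to show that $\pi_1$ is almost nonnegative. Since $\pi_0$ is a product of $4J$ linear factors,

$$|\pi_0^{(r)}(z)|\le(4J)^r(1-|z|)^{-r}\pi_0(z).$$

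For $r\le J$ this is at most $(8J)^r\bar\pi_0(z)$, where $\bar\pi_0=\pi_0$ for $|z|\le1/2$ and $\bar\pi_0=c_J(3/4)^J$ for $1/2<|z|\le1$. Let $\bar\pi$ be the product of twelve copies of $\bar\pi_0$. Then

$$|\pi_1-\pi|\le\{\cosh(640J\theta)-1\}\bar\pi\le\bar\pi.$$

So $\pi_1\geq0$ on $[-1/2,1/2]^{12}$, and its negative part has mass at most $CJ(3/4)^J$.

Under the alternative, draw $x$ from the normalized positive part of $\pi_1$ and use $\phi_x$. The two laws of one scan are within $Ce^{-c/\theta}$ in $L^1$. Attaching $k-1$ leaves and applying (4) gives $n_2^*\geq e^{c/\theta}$ for small $\theta_0$.

**Upper bound.** Compute $\hat\Sigma,\hat\Theta,\hat F$ from $I_1$ as in Algorithm 1. Do not reject unless $\hat\Sigma$ passes the spectral check and $\mathrm{Sig}(\hat\Theta)\geq\theta/2$. Let $j$ be the center of $\hat F$, and put $v=\hat\Theta e_j$ and $\gamma^2=20\rho^3d/\theta^2$. Reject if

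$$\operatorname{av}\ e^{\gamma v^TX_i^1}\big(\|X_i^2-\gamma e_j\|_2^2-4\rho d\big)<0.$$

Exponential tilting shifts the mean of $X_i^2$ to $\gamma\Sigma_iv$. The $i$th summand therefore has expectation

$$\big(\mathbb Ee^{\gamma v^TX_i^1}\big)\big\{\gamma^2\|\Sigma_iv-e_j\|_2^2+\operatorname{tr}(\Sigma_i+L_i^2)-4\rho d\big\},$$

where the first factor is at least one. Its variance is at most $e^{C\gamma^2}$.

Under $H_0$, each scan lacks an edge of $\hat F$, so

$$\|\Sigma_iv-e_j\|_2\geq\|v-\Theta_ie_j\|_2/\rho\geq\theta/(2\rho).$$

The expectation is then at least $\rho d$. Under $H_1(\theta)$, take $m\geq e^{C'd/\theta^2}$ with $C'$ large. With probability at least $1-\alpha/2$, the preliminary checks pass and $\gamma^2\|(\Sigma_1-\hat\Sigma)v\|_2^2\le\rho d$. The expectation is then at most $-\rho d$. Chebyshev's inequality completes the proof of (i). ∎

## Appendix E: Proof of Technical Lemmas

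### E.1 Proof of Lemma 1

Suppress $i$ and put $\Gamma_{ab}=\Delta+\mathbb 1\{a=b\}L^a$. For symmetric matrices, $\operatorname{tr}(AMBM')=\operatorname{tr}(AM'BM)$. Isserlis' formula therefore gives

$$\mathbb EW_{ab,ce}=\operatorname{tr}(A\Gamma_{ab})\operatorname{tr}(B\Gamma_{ce})+\operatorname{tr}(A\Gamma_{bc}B\Gamma_{ae})+\operatorname{tr}(A\Gamma_{be}B\Gamma_{ac}).$$

In particular $\mathbb EW_{12,34}=\kappa$. With $g=\operatorname{tr}(A\Delta BL^1)$ and $g'=\operatorname{tr}(AL^1)\operatorname{tr}(B\Delta)$, we also have

$$\mathbb EW_{12,13}=\kappa+g,\qquad\mathbb EW_{11,12}=\kappa+2g+g',\qquad\mathbb EW_{11,23}=\kappa+g'.$$

So $\hat\kappa$ is unbiased in both cases, and $\mathbb E\hat V_r=V_r$ for $r=1,2,3$.

The centered quadratic form $q_{ab}(A)-\mathbb Eq_{ab}(A)$ has $L^4$ norm at most $C\|A\|_F$. It follows that

$$\operatorname{sd}(W_{ab,ce})\le C\big\{\|A\|_F\|B\|_F+|\mathbb Eq_{ab}(A)|\,\|B\|_F+\|A\|_F\,|\mathbb Eq_{ce}(B)|\big\}.$$

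Here $\|P\|_F+|\mathbb Eq_{ab}(P)|\le C$ for all $a,b$. Also $\mathbb Eq_{ab}(I)=\operatorname{tr}\Delta$ for $a\ne b$, and $|\mathbb Eq_{11}(I)|\le Cd$. We always have $c\neq e$, and $a=b$ occurs only for $N=3$. The standard deviations of $\hat\kappa(P,P)$, $\hat\kappa(P,I)$ and $\hat\kappa(I,I)$ are thus at most

$$C,\qquad C(\sqrt d+|\operatorname{tr}\Delta|),\qquad C(d_N+\sqrt d\,|\operatorname{tr}\Delta|).$$

Conditioning on scan $i'$ gives

$$\operatorname{Var}\langle\hat\Delta_i,\hat\Delta_{i'}\rangle\le C\,\mathbb E\|\hat\Delta_{i'}\|_F^2+C\|\Delta_i\|_F^2\le Cd^2.$$

The pairs are independent, and each $\hat V_r$ is a Gaussian polynomial of degree four. The lemma follows from (2) with $\beta=\alpha/6$. ∎

### E.2 Proof of Lemma 2

Put $x=s^2/2$, $y=|t|^2/(2\sqrt D)$ and $b(\xi)=(\vartheta+\delta\xi)(1-\lambda\xi/\sqrt D)$. Both $x$ and $y$ are $\mathbf O(1)$. By (7), the symbol of $(u,Z')$ relative to $I$ is

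$$f=\mathbb E_\xi\Big[e^{\xi(\delta x-\lambda y)}\Big\{1+\frac{2b(\xi)xy}{\sqrt D}+\mathbf O(\vartheta^2\mu_2)\Big\}\Big].$$

The product law has symbol $\bar f=\mathbb Ee^{-\lambda\xi y}$. Since the odd moments of $\xi$ vanish,

$$\mathbb Ee^{\xi(\delta x-\lambda y)}=\bar f-\delta\lambda xy+\mathbf O(\delta^2+\delta\lambda^3),$$

$$\mathbb E\,b(\xi)e^{\xi(\delta x-\lambda y)}=\vartheta+\mathbf O(\delta^2+\lambda^2).$$

Our parameters satisfy $\delta\lambda=2\vartheta/\sqrt D$, so the two leading multiples of $xy$ cancel. By (8), $f-\bar f=\mathbf O(\eta)$. The density of the product law is at least $\frac23\phi_I$, because $\xi=0$ with probability $2/3$. Hence (F3) gives $\mathsf h^2\le\frac32\|f-\bar f\|^2\le C\eta^2$. ∎

### E.3 Proof of Lemma 3

Let $t=(t_1,t_2,t_3)$ with $t_a\in\mathbb R^D$. For a symmetric $3\times3$ matrix $B$, define

$$f_B=\mathbb E\exp\{t^T(B\otimes\Pi)t/2\},\qquad M=\sum_{a,b}B_{ab}t_at_b^T,\qquad Q_B=\frac{\operatorname{tr}M^2}{4D}.$$

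We use the following lemma, proved in Section E.4.

**Lemma 4.** *If $\|B\|_2\le C\lambda$, then $Q_B=\mathbf O(\lambda^2)$ and $f_B=1+Q_B+Q_B^2/2+\mathbf O(\eta)$. The terms of $f_B$ of degree above 8 sum to $\mathbf O(\lambda^6)$.*

**The two symbols.** Condition on $\nu$. Let $\phi_\nu$ be the centered Gaussian density with covariance $(\mathbf 1\mathbf 1^T+\operatorname{diag}\nu)\otimes I_D$, which is at least $I/4$. Put $t_0=t_1+t_2+t_3$ and $y=|t_0|^2/(2\sqrt D)$. Relative to this covariance, the null and alternative symbols are

$$f_0=\mathbb E_\xi\big[e^{-\lambda\xi y}f_{B(\xi)}\big],\qquad f_1=f_{\sqrt6\lambda I},$$

where $B(\xi)=\lambda\{(1-\lambda\xi/\sqrt D)\mathbf 1\mathbf 1^T-3I\}$. Neither depends on $\nu$.

We have $Q_{B(\xi)}-Q_{B(0)}=\mathbf O(\lambda^3/\sqrt D)$ and

$$\mathbb Ee^{-\lambda\xi y}=1+\lambda^2y^2/2+\lambda^4y^4/8+\mathbf O(\lambda^6).$$

Set $Q_0=\lambda^2y^2/2+Q_{B(0)}$ and $Q_1=Q_{\sqrt6\lambda I}$. Lemma 4 and (8) give $f_r=1+Q_r+Q_r^2/2+\mathbf O(\eta)$ for $r=0,1$. Therefore

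$$f_0-f_1=(Q_0-Q_1)\{1+(Q_0+Q_1)/2\}+\mathbf O(\eta).$$

**A cancellation specific to three subjects.** Expanding the traces gives

$$Q_0-Q_1=\frac{3\lambda^2}{8D}\Big\{|t_0|^4-4\sum_{a=1}^3(t_0^Tt_a)^2+2\sum_{a,b=1}^3(t_a^Tt_b)^2\Big\}.$$

The expression in braces is a quadratic form in the six inner products $t_a^Tt_b$. Let $\sigma_1=\sum_{a<b}t_a^Tt_b$ and $\sigma_2=\sum_{a<b}(t_a^Tt_b)^2$. The terms that contain no factor $|t_a|^2$ add up to

$$4\sigma_1^2-4(\sigma_1^2+\sigma_2)+4\sigma_2=0.$$

Every remaining term is some $|t_a|^2$ times an inner product, and each inner product is $\mathbf O(\sqrt D)$. Hence there are polynomials $g_a=\mathbf O(\lambda^2/\sqrt D)=\mathbf O(\eta)$ and a series $g_0=\mathbf O(\eta)$, all free of $\nu$, such that

$$f_0-f_1=g_0+\sum_{a=1}^3\tfrac12|t_a|^2g_a.$$

**Averaging over the noise levels.** The symbol $|t_a|^2/2$ acts on $\phi_\nu$ as $\partial/\partial\nu_a$. Let $p$ and $q$ be the null and alternative densities, and put $w=\int\phi_\nu\pi(\nu)\,d\nu$. Integration by parts gives

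$$p-q=\int\Big\{g_0(\partial)\phi_\nu-\sum_{a=1}^3\frac{\partial\log\pi}{\partial\nu_a}\,g_a(\partial)\phi_\nu\Big\}\pi(\nu)\,d\nu.$$

Let $\psi_\nu$ denote the expression in braces. By the Cauchy–Schwarz inequality, (F3) and the finite Fisher information of $\pi$,

$$\int\frac{(p-q)^2}w\le\int\pi(\nu)\Big(\int\frac{\psi_\nu^2}{\phi_\nu}\Big)d\nu\le C\eta^2.\tag{9}$$

**Passing to Hellinger distance.** Let $q_\nu=f_1(\partial)\phi_\nu$. By Lemma 4, $q_\nu/\phi_\nu=1+v+v'$, where $v$ is a polynomial of degree at most 8. In $L^2(\phi_\nu)$, the norms of $v$ and $v'$ are at most $C\lambda^2$ and $C\lambda^6$.

Apply Markov's inequality to $v^6$, using hypercontractivity, and to $v'^2$. This shows that $\{q_\nu<\phi_\nu/2\}$ has $\phi_\nu$-probability at most $C\lambda^{12}$. Thus $\int(\phi_\nu/2-q_\nu)_+\le C\lambda^{12}$, and by convexity $\int(w/2-q)_+\le C\lambda^{12}$. The set $\mathcal B=\{q<w/4\}$ therefore satisfies $\int_{\mathcal B}w\le C\lambda^{12}\le C\eta^2$. By (9) and the Cauchy–Schwarz inequality,

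$$\mathsf h^2(p,q)\le4\int\frac{(p-q)^2}w+\int_{\mathcal B}|p-q|\le C\eta^2.\qquad∎$$

### E.4 Proof of Lemma 4

We first treat the sparse version.

**Terms of high degree.** Suppose for the moment that $\|B\|_2\le1/4$, and let $\Pi'$ be an independent copy of $\Pi$. The union of the two matchings splits into alternating cycles, where a shared edge counts as a cycle on two vertices. On a cycle with $2j$ vertices, $\Pi\Pi'$ is a signed permutation with two cycles of length $j$. For $0\le z<1$, this contributes a factor of at least $(1-z^j)^2$ to $\det(I-z\Pi\Pi')$. By (F2),

$$\|f_B\|^2=\mathbb E\det(I-B^2\otimes\Pi\Pi')^{-1/2}\le\mathbb E\prod_{\rm cycles}(1-16^{-j})^{-3}\le\mathbb E\prod_{\rm cycles}(1+4^{-j}).$$

Expand the last product as a sum over unions of cycles. A union with $2j$ vertices corresponds to $j$ edges of $\Pi$ whose endpoints are matched among themselves by $\Pi'$. The expected number of these is $\binom{D/2}j^2/\binom D{2j}\le1$. Hence $\|f_B\|^2\le\sum_{j\ge0}4^{-j}=4/3$.

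The part of $f_B$ of degree $2j$ is homogeneous of degree $j$ in $B$. For general $B$, its norm is therefore at most $2(4\|B\|_2)^j$. It vanishes for odd $j$ by sign symmetry. So the terms of degree above 8 sum to $\mathbf O(\lambda^6)$.

**Terms of low degree.** The exponent defining $f_B$ is a sum of the entries $M_{jl}$ over the edges of the matching, with independent signs. The parts of degrees 4 and 8 are thus

$$\frac{\sum_{j\ne l}M_{jl}^2}{4(D-1)}\qquad\text{and}\qquad\frac{\sum_{j,l,j',l'\ \rm distinct}M_{jl}^2M_{j'l'}^2}{32(D-1)(D-3)}+\frac{\sum_{j\neq l}M_{jl}^4}{48(D-1)}.\tag{10}$$

Consider a product of $p\le4$ entries of $M$, summed over $r$ indices that all appear in the product. Its norm is at most $C\lambda^pD^{r/2}$, because each monomial in $t$ arises a bounded number of times. This gives $Q_B=\mathbf O(\lambda^2)$. Applying the same bound to the sums with repeated indices shows that the three fractions in (10) are, respectively,

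$$Q_B+\mathbf O(\lambda^2D^{-1/2}),\qquad Q_B^2/2+\mathbf O(\lambda^4D^{-1/2}),\qquad\mathbf O(\lambda^4).$$

By (8), this proves the sparse case.

**The rotated version.** Here $f_B$ is the sparse symbol averaged over simultaneous rotations of $t_1,t_2,t_3$. Averaging fixes $Q_B$ and does not increase norms, so only the last fraction in (10) needs a new bound. Its average is $(D/48)\,\mathbb E(o_1^TMo_2)^4$, where $(o_1,o_2)$ is a uniform orthonormal pair.

This is a sum of boundedly many terms, each represented by the tensor $\mathbb E[o_1^{\otimes4}\otimes o_2^{\otimes4}]$ with a coefficient of size at most $C\lambda^4D$. For an independent pair $(o_1',o_2')$, the squared Euclidean norm of that tensor is

$$\mathbb E\langle o_1,o_1'\rangle^4\langle o_2,o_2'\rangle^4\le\mathbb E\langle o_1,o_1'\rangle^8\le105D^{-4}.$$

By (F1), the averaged fraction is $\mathbf O(\lambda^4/D)=\mathbf O(\eta)$. ∎
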